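\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Optimality of Fourier Features\\ for Kernels and Their Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier features replace a shift-invariant kernel and its derivatives by finite trigonometric sums. Their known uniform guarantees concern particular ways of choosing the frequencies, and leave open how much is lost by using trigonometric features at all. We compare them with the best feature map of any kind. Let $N$ be the smallest dimension of an arbitrary feature map that approximates a kernel and a fixed set of its derivatives uniformly within $\eps$ on a symmetric convex body in $\R^d$. We prove that, for every shift-invariant kernel and every $\eps$, the same accuracy is reached by $C^dN$ frequencies with non-negative weights, up to one logarithm of the diameter times the bandwidth. In high dimension, $N^3$ frequencies suffice up to a polynomial in $d$ and this logarithm, and $N^2$ suffice if $N$ is measured on the doubled domain. We also show that the exponential factor in the first bound and the exponent $2$ in the last one are unavoidable. Nothing is assumed about the spectral measure beyond differentiability of the kernel.
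\end{abstract}

\section{INTRODUCTION}
Many kernel machines use derivatives of the unknown function along with its values. Examples are Hermite learning \cite{zhou}, nonlinear variable selection \cite{rosasco} and density estimation by score matching \cite{expfam}. Let $k$ be a kernel on $\R^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and let $I$ be a finite set of multi-indices. For points $x_1,\dots,x_\ell$, losses $\mathcal L_i$ and $\lambda>0$, these tasks have the form
\begin{equation}\label{eq:task}
\min_{f\in\mathcal H_k}\ \frac1\ell\sum_{i=1}^\ell \mathcal L_i\big((\partial^pf(x_i))_{p\in I}\big)+\lambda\|f\|_{\mathcal H_k}^2 .
\end{equation}
The kernel enters \eqref{eq:task} through the $(\ell|I|)^2$ numbers $\partial^{p,q}k(x_i,x_j)$, which are too many when $\ell$ is large. The usual remedy is a finite-dimensional feature map $\varphi$ with $\partial^{p,q}k(x,y)\approx\langle\partial^p\varphi(x),\partial^q\varphi(y)\rangle$. The cost of learning is then governed by the dimension of $\varphi$.

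For shift-invariant kernels the most common choice is a \emph{Fourier feature map},
\begin{equation}\label{eq:FF}
\varphi(x)=\Big(\sqrt{a_j}\cos(\om_j^Tx),\ \sqrt{a_j}\sin(\om_j^Tx)\Big)_{j=1}^n,
\qquad \hat k(x,y)=\sum_{j=1}^na_j\cos\big(\om_j^T(x-y)\big),
\end{equation}
with $a_j\ge0$. Each feature is described by $d+1$ numbers, and its derivatives are as cheap as its values. Random Fourier features (RFF) \cite{rahimi} use equal weights and i.i.d.\ frequencies from the spectral measure. Nystr\"om features \cite{williams} and truncated Mercer expansions are much less constrained, and they can be far more accurate than RFF of the same dimension \cite{yang}. It is natural to ask whether this gap is caused by the sampling or by the form \eqref{eq:FF} itself. The following is known.

\begin{itemize}
\item For RFF on a set $S$ of diameter $|S|$, Sriperumbudur and Szab\'o \cite{ss15} obtained the uniform rate $\sqrt{\ln|S|/n}$. Szab\'o and Sriperumbudur \cite{ss19} extended it to kernel derivatives under a Bernstein condition on the spectral measure, and called for a study of optimality in tasks with derivatives. Chamakh et al.\ \cite{orlicz} weakened the condition to one of Orlicz type. These results describe the i.i.d.\ estimator, which needs of order $\eps^{-2}$ frequencies for accuracy $\eps$.

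\item Better choices of frequencies are available for specific kernels: quasi-Monte Carlo points \cite{qmc}, Gaussian quadrature \cite{dao,mutny}, which was extended to derivatives in \cite{angelis}, and equispaced grids \cite{barnett}. Leverage score sampling \cite{bach,avron} adapts to general kernels, but it targets regularized $L^2$ or spectral approximation and not the uniform error.

\item Cloninger et al.\ \cite{cloninger} analyse quadrature rules that are exact on all products from a subspace $V$. Their bound is linear in the distance of the features from $V$. Projecting the features on $V$ gives an error quadratic in the corresponding $L^2$ distance.

\item The closest comparison with unconstrained approximation is due to Kapralov et al.\ \cite{kapralov}. For a positive semidefinite Toeplitz matrix $T$, they find a Toeplitz matrix that nearly matches the best rank-$N$ approximation in Frobenius norm, up to an additive error $\delta\|T\|_F$. Its rank is $N\ln(1/\delta)$ times a polylogarithmic factor, and there is a spectral norm analogue. This concerns kernel values on a one-dimensional grid, in norms different from ours.
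\end{itemize}

Our \textbf{contribution} is a comparison between Fourier features and \emph{all} feature maps, in the uniform norm of \cite{rahimi,ss15,ss19}. It holds for every shift-invariant kernel, dimension, accuracy and order of derivatives. In fixed dimension, the form \eqref{eq:FF} costs at most one logarithmic factor in the number of features. In arbitrary dimension it costs at most a polynomial. Conversely, some kernels need exponentially in $d$, or almost quadratically, more Fourier features than general ones. To our knowledge, no uniform guarantee relative to the best feature map was available before, even for kernel values.

Section~\ref{sec:problem} defines the two quantities that we compare. Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Two short calculations used in the remarks are in the supplement.

\section{PROBLEM FORMULATION}\label{sec:problem}
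\textbf{Notations:} For $p,q\in\N^d$ and $\om\in\R^d$ we write $|p|=\sum_ip_i$ and $\om^p$ for the monomial with exponent $p$. The operator $\partial^{p,q}$ applies $\partial^p$ to the first argument of a kernel and $\partial^q$ to the second. $|I|$ is the cardinality of $I\subset\N^d$, and $|S|$ is the Euclidean diameter of $S\subset\R^d$. A symmetric convex body is a compact convex set $S=-S$ with non-empty interior, such as a ball or a box. It satisfies $S-S=2S$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $k$ be a continuous, real-valued, shift-invariant kernel on $\R^d$. By Bochner's theorem it is the Fourier transform of a finite symmetric measure $\Lambda$. Fix a finite non-empty $I\subset\N^d$ and put $s=\max_{p\in I}|p|$. Our only assumption is $\int\|\om\|_2^{2s}\dd\Lambda(\om)<\infty$, which is equivalent to $k$ being $2s$ times continuously differentiable. With
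\[
e_x(\om)=e^{\ii\om^Tx},\qquad g_{p,x}(\om)=(\ii\om)^pe_x(\om),
\]
we have
\begin{equation}\label{eq:bochner}
\partial^{p,q}k(x,y)=\int g_{p,x}\,\overline{g_{q,y}}\dd\Lambda=(-1)^{|q|}\int g_{p+q,x-y}\dd\Lambda\qquad(p,q\in I).
\end{equation}

Let $S$ be a symmetric convex body and $\eps>0$. By shift invariance, centring $S$ at the origin is no restriction. We define two positive integers.
\begin{itemize}
\item $N_S(\eps)$ is the least $N$ for which there are maps $\varphi_p,\psi_p:S\to\C^N$ $(p\in I)$ with
\[
\max_{p,q\in I}\ \sup_{x,y\in S}\big|\partial^{p,q}k(x,y)-\langle\varphi_p(x),\psi_q(y)\rangle\big|\le\eps .
\]
The maps are arbitrary. They need not be continuous, and $\varphi_p$ need not be a derivative of $\varphi_0$.
\item $F_S(\eps)$ is the least $n$ for which some kernel $\hat k$ of the form \eqref{eq:FF}, with $a_j\geq 0$, satisfies
\[
\max_{p,q\in I}\big\|\partial^{p,q}k-\partial^{p,q}\hat k\big\|_{L^\infty(S\times S)}\le\eps .
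\]
\end{itemize}
Clearly $N_S(\eps)\le2F_S(\eps)$. Our \textbf{goal} is a converse inequality that holds for all kernels. The size of the domain will enter through
\begin{equation}\label{eq:L}
L=\ln\big(e+|S|\,\Omega\big),\qquad\text{where $\Omega>0$ is any number with}\quad
\max_{p\in I}\int_{\|\om\|_2>\Omega}\om^{2p}\dd\Lambda(\om)\le\frac\eps2 .
\end{equation}
Such a bandwidth $\Omega$ always exists.

\section{MAIN RESULT}\label{sec:main}
The first theorem bounds the price of the Fourier form. The second shows that part of this price has to be paid.

\begin{theorem}[Fourier features against all feature maps]\label{thm:main}
There is an absolute constant $C$ such that for all $d,k,I,S,\eps$ as in Section~\ref{sec:problem},
\begin{align}
F_S(\eps)&\le C^d\,|I|^2\,L\;N_S(\eps),\label{eq:lin}\\
F_S(\eps)&\le C\,|I|^2(dL)^{13}\,N_S(\eps)^3,\label{eq:cub}\\
F_S(\eps)&\le C\,|I|^2(dL)^{11}\,N_{2S}(\eps)^2.\label{eq:quad}
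\end{align}
In each case the frequencies can be chosen in the support of $\Lambda$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,t\ge1$ be integers and $I=\{0\}$. There are a kernel whose spectral measure is supported in the unit ball, a Euclidean ball $S$ with $|S|\le1$, and $\eps>0$ such that
\[
N_S(\eps)\le N_{2S}(\eps)\le\binom{d+t}{d},\qquad F_S(\eps)\ge\frac1{2(d+1)}\binom{d+2t}{d}.
\]
The lower bound remains true if the weights of $\hat k$ may be negative.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{itemize}
\item \textbf{Fixed dimension:} For fixed $d$ and $I$, \eqref{eq:lin} gives $\frac12N_S(\eps)\le F_S(\eps)=O(L\,N_S(\eps))$, uniformly over kernels, domains and accuracies. Any uniform guarantee for Nystr\"om, Mercer, Taylor or sketched features therefore transfers to Fourier features with the same $\eps$. As in \cite{ss19}, the diameter appears inside a logarithm. If $\Lambda$ has a finite moment of some order above $2s$, then $L=O(\ln(e+|S|)+\ln(1/\eps))$ for $\eps\le1$. If $\Lambda$ has compact support, $L$ can be taken independent of $\eps$.

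\item \textbf{Sharpness:} In Theorem~\ref{thm:lower} one can take $L\le2$. As $t\to\infty$, the resulting lower bound on $F_S/N_S$ tends to $2^{d-1}/(d+1)$. So the best constant in \eqref{eq:lin} is exponential in $d$. For fixed $t$ and $d\to\infty$ we get $N_{2S}=O(d^t)$, while $F_S$ is at least of order $d^{2t-1}$. Since $t$ is arbitrary, the exponent $2$ in \eqref{eq:quad} cannot be lowered, whatever polynomial in $d$ and $L$ stands in front of it.

\item \textbf{Learning with derivatives:} Let the derivatives of a kernel $\hat k$ have uniform error exactly $\eps$. Consider all tasks \eqref{eq:task} with points in $S$ and convex losses that are $1$-Lipschitz for the maximum norm. The largest change of the optimal value caused by replacing $k$ with $\hat k$ lies between $\eps/(8\lambda)$ and $\eps/(4\lambda)$ (Section~\ref{sec:tasks}). Thus Theorem~\ref{thm:main} also compares the numbers of features needed to reproduce these optimal values.

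\item \textbf{Pruning RFF:} Suppose that an RFF kernel has error at most $\eps$, for instance by the bounds of \cite{ss19,orlicz}. Apply Theorem~\ref{thm:main} to this kernel at accuracy $2\eps$, with $\Omega$ the largest norm of a sampled frequency. It follows that a reweighted subset of the sampled frequencies, of size at most \eqref{eq:lin} or \eqref{eq:cub}, approximates $k$ and its derivatives within $3\eps$.

\item \textbf{Heavy tails:} The Mat\'ern kernel of smoothness $\alpha>s$ has spectral density proportional to $(1+\|\om\|_2^2)^{-\alpha-d/2}$. For $s\ge1$ it violates the tail conditions of \cite{ss19,orlicz}. On a fixed domain our proof gives (Section~\ref{sec:matern})
\[
F_S(\eps)=O\Big(\eps^{-\frac{2d}{d+4(\alpha-s)}}\ln(1/\eps)\Big).
\]
The exponent is below the Monte Carlo exponent $2$ in every dimension. For $s=0$ it is also below the exponent $d/(2\alpha)$ of equispaced grids \cite{barnett}. For periodic functions and signed weights, gains of this kind go back to \cite{devore}.

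\item \textbf{Limitations:} Theorem~\ref{thm:main} is an existence result, and we claim no running time for finding the frequencies. The powers of $d$ and $L$ are not optimized. We do not know whether $L$ is needed in \eqref{eq:lin}, or whether the exponent $3$ in \eqref{eq:cub} can be lowered to $2$.

\item \textbf{Difficulty:} A good feature map yields a small subspace $V\subset L^2(\Lambda)$ and a splitting $e_x=v_x+r_x$, with $v_x\in V$ and $\|r_x\|^2\le\tau$. Its error is at least of order $\tau/\sqrt N$. A quadrature rule that is exact on products from $V$ leaves the cross terms $v_x\overline{r_y}$. These have size $\sqrt\tau$, so half of the correct digits are lost. For polynomials, Gaussian quadrature avoids this loss by doubling the degree. Here $V$ is an arbitrary subspace, with no degree to double.

Our main step is to show that the identity $e_{x+y}=e_xe_y$ is enough: $V$ can always be replaced by a space of controlled dimension that approximates $e_z$ to \emph{second} order. We give two constructions. A trace estimate gives a space of dimension $C^dN$ (Lemma~\ref{lem:product}). An expansion along a short path gives a space of polynomial dimension (Lemma~\ref{lem:path}).
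\end{itemize}

\section{PROOFS}\label{sec:proofs}
\textbf{Notations:} For a measure $\eta$, $\|\cdot\|_\eta$ and $\dist_\eta$ refer to the complex space $L^2(\eta)$, and $\eta/h$ is the measure with density $1/h$ with respect to $\eta$. For spaces $V,W$ of functions of $\om$, $V\cdot W$ is the span of all pointwise products. We also put
\[
V^+=V+\spn\{(\om^Tb)\,v:\ b\in\R^d,\ v\in V\},\qquad\text{so that}\quad\dim V^+\le(d+1)\dim V.
\]
For a signed measure $\zeta$ let $\|\zeta\|_*=\max_{p,q\in I}\sup_{z\in2S}|\int g_{p+q,z}\dd\zeta|$. Taking real parts in \eqref{eq:bochner} shows that $F_S(\eps)\le n$ whenever a non-negative measure $\hat\nu$ with at most $n$ atoms satisfies $\|\Lambda-\hat\nu\|_*\le\eps$.

We use three tools.
\begin{itemize}
\item[(T1)] Let $0\le A\le1$ be an operator on a Hilbert space with $\tr A\le r$, and let $V$ be spanned by its eigenvectors with eigenvalue above $1/2$. Then $\dim V\le2r$ and $\dist^2(g,V)\le2\langle(1-A)g,g\rangle$ for all $g$. This is immediate from the spectral theorem.
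\item[(T2)] (Partial colouring, Lovett and Meka \cite{lovett}.) Let $b_1,\dots,b_K\in\R^n$ and $\theta_1,\dots,\theta_K\ge0$ satisfy $\sum_je^{-\theta_j^2/16}\le n/16$. Then some $\xi\in[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle\xi,b_j\rangle|\le\theta_j\|b_j\|_2$ for all $j$. (In \cite{lovett} the coordinates are within an arbitrary $\delta>0$ of $\pm1$. The stated form follows by compactness.)
\item[(T3)] (Milman's ellipsoid, \cite{milman} and \cite[Chapter~7]{pisier}.) For every symmetric convex body in $\R^d$ there is an ellipsoid such that each of the two sets is covered by $C^d$ translates of the other.
\end{itemize}

The \textbf{proof of Theorem~\ref{thm:main}} has five steps.
\begin{enumerate}
\item We discretize $\Lambda$ and turn an arbitrary feature map into a subspace.
\item We show that second-order approximation by a small space allows atoms to be removed.
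\item We construct such a space of dimension linear in $N$, which gives \eqref{eq:lin}.
\item We expand the residuals along short paths.
\item We deduce \eqref{eq:cub} and \eqref{eq:quad} from this expansion.
\end{enumerate}
The first two steps adapt known ideas. Step~1 combines the trace argument for perturbed identity matrices \cite{alon} with the link between widths and eigenvalue tails \cite{ismagilov}. Step~2 uses repeated thinning after a change of density, in the spirit of \cite{talagrand}, while keeping a subspace exact, as in \cite{hayakawa,neumayer}.

\medskip\noindent\textbf{Step 1.}
Let $B\in\{S,2S\}$ and let $m\ge1$ be an integer. For finitely many pairs $(p_a,x_a)\in I\times B$ and a probability vector $\pi$, consider the positive semidefinite matrix
\[
G=\big[\sqrt{\pi_a\pi_b}\;\partial^{p_a,p_b}k(x_a,x_b)\big]_{a,b}.
\]
Its \emph{tail} is the sum of its eigenvalues other than the $m$ largest. By Ky Fan's principle the tail equals $\min_P\tr((1-P)G)$, over orthogonal projections $P$ of rank at most $m$. Let $T_m(B)$ be the supremum of the tails of all such matrices.

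If $|E_{ab}|\le\eta\sqrt{\pi_a\pi_b}$ for all $a,b$, then $|\tr E|\le\eta$ and $\|E\|_{HS}\le\eta$. Hence for every such $P$,
\begin{equation}\label{eq:trace}
|\tr((1-P)E)|\le|\tr E|+\|P\|_{HS}\|E\|_{HS}\le2\sqrt m\,\eta .
\end{equation}
For $m=N_B(\eps)$, each $G$ is a matrix of rank at most $m$ plus such an $E$ with $\eta=\eps$. Taking $P$ to be the projection on the range of the first summand gives
\begin{equation}\label{eq:tail}
T_m(B)\le2\sqrt m\,\eps\qquad\text{for } m=N_B(\eps).
\end{equation}

Let $m$ be arbitrary again, and let $\Lambda_0$ be the restriction of $\Lambda$ to $\{\|\om\|_2\le\Omega\}$. By \eqref{eq:L} and the Cauchy--Schwarz inequality, $\|\Lambda-\Lambda_0\|_*\le\eps/2$. Partition the support of $\Lambda_0$ into finitely many small cells, and move the mass of each cell to one of its points. By uniform continuity, this yields a measure $\nu$ with finite support $\Theta\subset\operatorname{supp}\Lambda_0$ and
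\[
\Big|\int g_{p+q,z}\dd(\Lambda_0-\nu)\Big|\le\frac{\eps}{4\sqrt m}\qquad(p,q\in I,\ z\in4S).
\]
In particular $\|\Lambda-\nu\|_*\le3\eps/4$. This construction also shows that $F_S(\eps)$ and $N_B(\eps)$ are finite. If $\nu=0$ there is nothing left to prove, so assume $\nu\ne0$. From now on, functions of $\om$ are elements of $\C^\Theta$.

Put $\tau=2T_m(B)+\eps$. Replacing $\Lambda$ by $\Lambda_0$ decreases every $G$ in the positive semidefinite order. By \eqref{eq:trace}, the matrices $[\sqrt{\pi_a\pi_b}\,\langle g_a,g_b\rangle_\nu]$, where $g_a=g_{p_a,x_a}$, therefore have tails at most $\tau/2$. Such a matrix has the same non-zero eigenvalues as the operator $\sum_a\pi_a\langle\cdot,g_a\rangle_\nu\, g_a$ on $L^2(\nu)$. So for every finitely supported probability measure $\pi$ on $I\times B$ there is $A$ in the compact convex set $\{0\le A\le1,\ \tr A\le m\}$ with
\[
\sum_a\pi_a\langle(1-A)g_a,g_a\rangle_\nu\le\tau/2 .
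\]
The left side is affine in $A$ and in $\pi$. By the minimax theorem a single $A$ works for all $\pi$. Now (T1) gives a subspace $V\subset\C^\Theta$ with
\begin{equation}\label{eq:V}
\dim V\le2m,\qquad\dist_\nu^2(g_{p,x},V)\le\tau\quad(p\in I,\ x\in B).
\end{equation}
By \eqref{eq:tail},
\begin{equation}\label{eq:tau}
\tau^2/\eps^2\le25m\qquad\text{for } m=N_B(\eps).
\end{equation}

\medskip\noindent\textbf{Step 2.}
We call $\nu$ \emph{$(M,\sigma)$-compressible} if there are a function $h:\Theta\to(0,\infty)$ with $\int h\dd\nu=1$ and a subspace $W_0\ni h$ of dimension at most $M$ with the following property. For every non-negative measure $\nu'$ on $\Theta$ that agrees with $\nu$ on $W_0$, there is a subspace $W$ with $\dim W\le M$ and
\[
\dist_{\nu'/h}(g_{p+q,z},W)\le\sigma\qquad(p,q\in I,\ z\in2S).
\]

\begin{lemma}\label{lem:thin}
If $\nu$ is $(M,\sigma)$-compressible, then $F_S(\eps)\le C\big(dM+|I|^2+dL\sigma^2/\eps^2\big)$, with frequencies in $\Theta$.
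\end{lemma}

\begin{proof}
Let $\nu'=\sum_{j=1}^na_j\delta_{\om_j}$, with $a_j>0$ and distinct $\om_j\in\Theta$, agree with $\nu$ on $W_0$. Assume that
\begin{equation}\label{eq:nlarge}
n\ge64\big[(d+2)M+|I|^2\big].
\end{equation}
We construct a non-negative measure $\nu''$ on $\Theta$ that agrees with $\nu$ on $W_0$, has at most $7n/8$ atoms, and satisfies
\begin{equation}\label{eq:round}
\|\nu''-\nu'\|_*\le C\sigma\sqrt{dL/n}.
\end{equation}

Take the space $W$ belonging to $\nu'$. For a pair $(p,q)$, let $f_z$ be the component of $g_{p+q,z}$ orthogonal to $W^+$ in $L^2(\nu'/h)$. Then $\|f_z\|_{\nu'/h}\le\sigma$ on $2S$. For any $w\in W$, the derivative of $f_z$ in direction $b$ is the component of $\ii(\om^Tb)(g_{p+q,z}-w)$ orthogonal to $W^+$. Its norm is thus at most $\Omega\|b\|_2\,\sigma$. Since $2S$ is convex,
\[
\|f_z-f_{z'}\|_{\nu'/h}\le\sigma\,\Omega\,\|z-z'\|_2\qquad(z,z'\in2S).
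\]

Choose $l^*$ with $2^{l^*}\ge\sqrt n$. For $0\le l\le l^*$ let $Z_l\subset2S$ be a $2^{-l}/\Omega$-net of $2S$ with $\#Z_l\le(1+2^{l+1}|S|\Omega)^d$ points. The \emph{links} of level $0$ are the functions $f_z$, $z\in Z_0$. The links of level $l\ge1$ are the functions $f_z-f_{z'}$, where $z\in Z_l$ and $z'$ is a chosen nearest point of $Z_{l-1}$. Counting all pairs $(p,q)$, there are at most $|I|^2\#Z_l$ links of level $l$, each of norm at most $2^{1-l}\sigma$. Every $f_z$, $z\in2S$, is a sum of one link from each level and a remainder of norm at most $\sigma/\sqrt n$.

Since $\sum_ja_jh(\om_j)=1$, the set $\mathcal N=\{j:a_jh(\om_j)\le2/n\}$ has at least $n/2$ elements. For a function $f$ put $\vec f=(a_jf(\om_j))_{j\in\mathcal N}$. Then
\[
\|\vec f\|_2\le\sqrt{2/n}\;\|f\|_{\nu'/h}.
\]
Apply (T2) in $\R^{\mathcal N}$ to the real and imaginary parts of the following vectors:
\begin{itemize}
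\item $\vec w$ for $w$ in a basis of $W_0+W^+$, with threshold $0$;
\item $\vec f$ for each link $f$ of level $l$, with threshold $\theta_l=4\sqrt{\ln(2^{l+1}\#Z_l)}\le C\sqrt{(l+1)dL}$.
\end{itemize}
The sum in (T2) is at most $2(d+2)M+2|I|^2\le n/32$ by \eqref{eq:nlarge}, so (T2) applies. Replacing $\xi$ by $-\xi$ if necessary, at least $n/8$ of its coordinates equal $-1$. Set $\xi_j=0$ outside $\mathcal N$ and
\[
\nu''=\sum_j(1+\xi_j)\,a_j\delta_{\om_j}.
\]
This measure is non-negative, has at most $7n/8$ atoms, and agrees with $\nu'$ on $W_0+W^+$. Using $\|\xi\|_2\le\sqrt n$ for the remainder, we get
\[
\Big|\int g_{p+q,z}\dd(\nu''-\nu')\Big|=\Big|\sum_j\xi_ja_jf_z(\om_j)\Big|
\le\sigma\sqrt{\frac2n}\Big(1+2\sum_{l}2^{1-l}\theta_l\Big).
\]
This proves \eqref{eq:round}.

Let $n_0$ satisfy \eqref{eq:nlarge}. Start from $\nu$ and repeat the construction as long as there are at least $n_0$ atoms. Read backwards, the numbers of atoms grow at least by a factor $8/7$ per round. The errors \eqref{eq:round} therefore sum to at most $C\sigma\sqrt{dL/n_0}$. For $n_0$ a large absolute multiple of $dM+|I|^2+dL\sigma^2/\eps^2$, this is at most $\eps/4$. Since $\|\Lambda-\nu\|_*\le3\eps/4$, the lemma follows.
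\end{proof}

\medskip\noindent\textbf{Step 3.}
Let $\beta(x)=6x(1-x)$ on $[0,1]$. Let $\mu$ be the probability measure on $[0,1]^d$ with density $\prod_i\beta(x_i)$, and let $\mu_2=\mu*\mu$. We use the same letters for the densities. The next lemma says that approximation errors for characters can be multiplied while the dimensions are only added.

\begin{lemma}\label{lem:product}
For finite-dimensional subspaces $U,U'\subset L^2(\mu)$ there is a subspace $U''\subset L^2(\mu_2)$ with $\dim U''\le2\cdot36^d(\dim U+\dim U')$ such that every continuous character $\chi$ of $\R^d$ satisfies
\[
\dist^2_{\mu_2}(\chi,U'')\le2\dist^2_\mu(\chi,U)\,\dist^2_\mu(\chi,U').
\]
\end{lemma}

\begin{proof}
The map $(Hf)(x,y)=f(x+y)$ is an isometry from $L^2(\mu_2)$ to $L^2(\mu)\otimes L^2(\mu)$, and $H\chi=\chi\otimes\chi$. Let $P,P'$ be the projections on $U,U'$, and put
\[
A=1-H^*\big[(1-P)\otimes(1-P')\big]H .
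\]
Then $0\le A\le1$ and $\langle(1-A)\chi,\chi\rangle=\dist^2_\mu(\chi,U)\dist^2_\mu(\chi,U')$. Moreover,
\[
A\le H^*(P\otimes1)H+H^*(1\otimes P')H .
\]
By (T1) and symmetry, it suffices to show that $\tr H^*(P_u\otimes1)H\le36^d$ for the projection $P_u$ on any unit vector $u\in L^2(\mu)$.

This operator equals $R^*R$, where $R:L^2(\mu_2)\to L^2(\mu)$ is given by $(Rf)(y)=\int f(x+y)\overline{u(x)}\mu(x)\dd x$. The integral kernel of $R$ is $\overline{u(z-y)}\,\mu(z-y)/\mu_2(z)$. Hence
\begin{equation}\label{eq:HS}
\tr R^*R=\int|u(x)|^2\mu(x)\Big[\int\frac{\mu(x)\mu(y)}{\mu_2(x+y)}\dd y\Big]\dd x .
\end{equation}
The bracket factorizes over the coordinates. For $0\le z\le1$,
\[
(\beta*\beta)(z)=36z^3\int_0^1t(1-t)(1-zt)\big(1-z(1-t)\big)\dd t\ge36z^3\int_0^1t^2(1-t)^2\dd t\ge z^3 .
\]
By symmetry,
\begin{equation}\label{eq:beta}
(\beta*\beta)(z)\ge\min(z,2-z)^3\qquad(0\le z\le2).
\end{equation}
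In one dimension, the part of the bracket with $x+y\le1$ is therefore at most $\int_0^\infty36xy\,(x+y)^{-3}\dd y=18$. The part with $x+y\ge1$ obeys the same bound by reflection. So the bracket in \eqref{eq:HS} is at most $36^d$.
\end{proof}

Take $B=S$ in Step~1. Apply (T3) to $S$ and to a cube, and map one ellipsoid linearly onto the other. Since $2S$ is covered by $5^d$ translates of $S$, we obtain a parallelepiped $Q$ such that
\begin{itemize}
\item $Q$ is covered by $C^d$ translates of $S$;
\item $2S$ is covered by $C^d$ translates of $Q/2$.
\end{itemize}
Place a vertex of $Q$ at the origin, and describe positions in linear coordinates in which $Q=[0,1]^d$. The functions $\chi_\om:x\mapsto e_x(\om)$ are characters in these coordinates too.

Multiplication by $e_c$ is unitary in every $L^2$ space on $\Theta$, and $g_{p,c+x}=e_cg_{p,x}$. Let $V'$ be the sum of the spaces $e_cV$ over the centres $c$ of the first covering. By \eqref{eq:V}, $\dim V'\le C^dm$ and $\dist^2_\nu(g_{p,x},V')\le\tau$ for $x\in Q$. Define
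\[
U_p=\{x\mapsto\langle g_{p,x},v\rangle_\nu:\ v\in V'\}\subset L^2(\mu),\qquad
\gamma_p(\om)=\om^{2p}\dist^2_\mu(\chi_\om,U_p).
\]
If $P$ is the projection on $V'$ in $L^2(\nu)$, then $x\mapsto(Pg_{p,x})(\om)$ lies in $U_p$ for each $\om\in\Theta$. Consequently
\[
\int\gamma_p\dd\nu\le\int\|g_{p,x}-Pg_{p,x}\|_\nu^2\dd\mu(x)\le\tau .
\]
Let $h=\Gamma^{-1}\big(\tau/\nu(\Theta)+\sum_{p\in I}\gamma_p\big)$, with $\Gamma$ chosen so that $\int h\dd\nu=1$. Then $\Gamma\le2|I|\tau$ and $\gamma_p\le\Gamma h$. Put $W_0=\spn\{h\}$, and let $\nu'$ be a non-negative measure on $\Theta$ with $\int h\dd\nu'=1$.

Fix $p,q\in I$, and let $U''$ be given by Lemma~\ref{lem:product} for $U_p$ and $U_q$. Set
\[
W'=\{\om\mapsto\om^{p+q}\langle\chi_\om,u\rangle_{\mu_2}:\ u\in U''\},\qquad\dim W'\le C^dm .
\]
If $P''$ is the projection on $U''$, then $\om\mapsto(\ii\om)^{p+q}(P''\chi_\om)(z)$ lies in $W'$ for almost every $z$. Therefore
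\begin{equation}\label{eq:average}
\int\dist^2_{\nu'/h}(g_{p+q,z},W')\dd\mu_2(z)
\le\int\frac{\om^{2p+2q}\dist^2_{\mu_2}(\chi_\om,U'')}{h(\om)}\dd\nu'(\om)
\le2\int\frac{\gamma_p\gamma_q}{h}\dd\nu'\le2\Gamma^2 .
\end{equation}

It remains to pass from this average to a supremum. Let $A$ be the average, over $c\in[\frac12,1]^d$, of the projections on $e_{-c}W'$ in $L^2(\nu'/h)$. Then $0\le A\le1$ and $\tr A\le\dim W'$. For $z\in Q/2$ the points $z+c$ lie in $[\frac12,\frac32]^d$, where $\mu_2\ge8^{-d}$ by \eqref{eq:beta}. So \eqref{eq:average} gives
\[
\langle(1-A)g_{p+q,z},g_{p+q,z}\rangle_{\nu'/h}=2^d\int_{[\frac12,1]^d}\dist^2_{\nu'/h}(g_{p+q,z+c},W')\dd c\le2\cdot16^d\,\Gamma^2 .
\]
By (T1), there is a space of dimension at most $C^dm$ whose squared distance from each $g_{p+q,z}$, $z\in Q/2$, is at most $4\cdot16^d\,\Gamma^2$. Multiply it by $e_c$ for each translation vector $c$ of the second covering. Let $W$ be the sum of the resulting spaces over all $c,p,q$.

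This shows that $\nu$ is $(M,\sigma)$-compressible with $M=C^d|I|^2m$ and $\sigma^2=C^d|I|^2\tau^2$. By Lemma~\ref{lem:thin}, for every $m\ge1$,
\begin{equation}\label{eq:general}
F_S(\eps)\le C^d|I|^2\Big(m+L\,\frac{(2T_m(S)+\eps)^2}{\eps^2}\Big).
\end{equation}
The choice $m=N_S(\eps)$ and \eqref{eq:tau} prove \eqref{eq:lin}.

\medskip\noindent\textbf{Step 4.}
We return to the original coordinates and to $B\in\{S,2S\}$, with $V$ as in \eqref{eq:V}. Let $v_{p,x}$ be the projection of $g_{p,x}$ on $V^+$ in $L^2(\nu)$, and let $r_{p,x}=g_{p,x}-v_{p,x}$. Write $\partial_b$ for the derivative in $x$ in direction $b$. The argument used for $f_z$ in Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:r}
\|r_{p,x}\|_\nu\le\sqrt\tau,\qquad\|\partial_br_{p,x}\|_\nu\le\Omega\|b\|_2\sqrt\tau\qquad(p\in I,\ x\in B).
\end{equation}
We show that all residuals are short combinations of small elements of one space, multiplied by exponentials.

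\begin{lemma}\label{lem:path}
There are a number $1\le J\le Cd^2L$ and a subspace $Y\subset\C^\Theta$ of dimension $D\le Cd^2L|I|m$ with the following properties. The space $Y$ contains $V^+$, the constants and $g_{p,0}$ for $p\in I$. For all $p\in I$ and $x\in B$,
\begin{equation}\label{eq:path}
r_{p,x}=\int_0^Ju_t\,e_{y_t}\dd t,
\end{equation}
where $u_t\in Y$ and $y_t\in B$ are piecewise continuous in $t$, and $\|u_t\|_\nu\le2\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_B$ be the norm with unit ball $B$. Take an Auerbach basis $b_1,\dots,b_d$. That is, $\|b_i\|_B=1$, and the coordinates of any vector in this basis are bounded in modulus by its norm. Put $K=\lceil\log_2(e+|B|\Omega)\rceil$, so that $2\le K\le CL$. Define
\[
\mathcal D=\Big\{\pm\frac{2^{-l}}{4d}\,b_i:\ 2\le l\le K,\ 1\le i\le d\Big\},\qquad
Y=(V^+)^++\sum_{b\in\mathcal D}e_bV^++\spn\{1,\ g_{p,0}:p\in I\}.
\]
Since $\mathcal D$ has at most $2dK$ elements, $\dim Y\le Cd^2L|I|m$.

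Fix $x\in B$. We first join $0$ to $x$ inside the convex set $B_x=B\cap(x+B)$. The path consists of two straight \emph{slides} of Euclidean length at most $1/\Omega$, and at most $12d^2K$ \emph{jumps} by vectors from $\mathcal D$. The triangle inequality gives
\begin{equation}\label{eq:cone}
\vartheta x+\min(\vartheta,1-\vartheta)B\subset B_x\qquad(0\le\vartheta\le1).
\end{equation}
Slide from $0$ to $2^{-K}x$. Cut $[2^{-K},1-2^{-K}]$ at the points $2^{-l}$ and $1-2^{-l}$, $1\le l\le K$. This gives $2(K-1)$ intervals. On an interval $[\vartheta,\vartheta']$ of length $a$, the minimum in \eqref{eq:cone} is at least $a$, and the next interval has length at least $a/2$.

Suppose that the current point is within $a/2$ of $\vartheta x$ in the norm $\|\cdot\|_B$. The segment from it to $\vartheta'x$ has length at most $3a/2$ and stays within $a/2$ of $[\vartheta x,\vartheta'x]$. Follow this segment, rounding each coordinate of the displacement towards zero to a multiple of $a/(4d)$, and changing one coordinate at a time. This takes at most $6d$ jumps per coordinate, so at most $6d^2$ in total. The visited points stay within $a/4$ of the segment, hence in $B_x$ by \eqref{eq:cone}. The last one is within $a/4$ of $\vartheta'x$, as required for the next interval. After the last interval, slide to $x$. Both slides have $\|\cdot\|_B$-length at most $2^{1-K}$, hence Euclidean length at most $2^{-K}|B|\le1/\Omega$.

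Now follow the function $c\mapsto r_{p,c}\,e_{x-c}$ along the path. At all its points, both $c$ and $x-c$ lie in $B$. The final value is $r_{p,x}$, and it is the sum of the following contributions.
\begin{itemize}
\item The initial value is $u\,e_x$, with $u=r_{p,0}=g_{p,0}-v_{p,0}\in Y$.
\item A jump from $c$ to $c+b$ adds $u\,e_{x-c-b}$. Since $g_{p,c+b}=e_bg_{p,c}$,
\[
u=r_{p,c+b}-e_br_{p,c}=e_bv_{p,c}-v_{p,c+b}\in Y .
\]
\item On a slide with velocity $b$, $\|b\|_2\le1/\Omega$, the time derivative at the point $c$ is $u\,e_{x-c}$. Since $\partial_bg_{p,c}=\ii(\om^Tb)g_{p,c}$,
\[
u=\partial_br_{p,c}-\ii(\om^Tb)r_{p,c}=\ii(\om^Tb)v_{p,c}-\partial_bv_{p,c}\in Y .
\]
\end{itemize}
In each case the expression in terms of $r$ and \eqref{eq:r} give $\|u\|_\nu\le2\sqrt\tau$. Assign one unit of time to the initial value and to each move, and pad with $u_t=0$. This is \eqref{eq:path} with $J=12d^2K+3$.
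\end{proof}

\medskip\noindent\textbf{Step 5.}
Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $Y$ in $L^2(\nu)$, and put $h=D^{-1}\sum_a|\phi_a|^2$. Then $\int h\dd\nu=1$, and $h>0$ because $Y$ contains the constants. By the Cauchy--Schwarz inequality, $|u|^2\le Dh\|u\|_\nu^2$ on $\Theta$ for all $u\in Y$. In \eqref{eq:path} we thus have, pointwise,
\begin{equation}\label{eq:rho}
|u_t|\le2\sqrt{\tau Dh},\qquad|r_{p,x}|\le\int_0^J|u_t|\dd t\le\rho:=2J\sqrt{\tau Dh}.
\end{equation}

\emph{The quadratic bound.} Take $B=2S$ and $m=N_{2S}(\eps)$. Let $W_0=Y\cdot\overline Y$, which contains $h$, and let $W=Y\cdot Y$. If $\nu'$ agrees with $\nu$ on $W_0$, then $\|u\|_{\nu'}=\|u\|_\nu$ for $u\in Y$. Hence \eqref{eq:path} gives $\|r_{q,y}\|_{\nu'}\le2J\sqrt\tau$ for all $q\in I$ and $y\in B$. For $z\in2S$, expanding $r_{p,z}$ by \eqref{eq:path} yields
\[
g_{p+q,z}=g_{p,z}\,g_{q,0}=\Big[v_{p,z}\,g_{q,0}+\int_0^Ju_t\,v_{q,y_t}\dd t\Big]+\int_0^Ju_t\,r_{q,y_t}\dd t .
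\]
The bracket lies in $W$. By \eqref{eq:rho}, $\|u_tr_{q,y_t}\|_{\nu'/h}\le2\sqrt{\tau D}\,\|r_{q,y_t}\|_{\nu'}$. So $\nu$ is compressible with $M=D^2$ and $\sigma=4J^2\tau\sqrt D$. Lemma~\ref{lem:thin} and \eqref{eq:tau} give
\[
F_S(\eps)\le C\big(dD^2+|I|^2+dLJ^4Dm\big)\le C|I|^2d^{11}L^6m^2,
\]
which proves \eqref{eq:quad}.

\emph{The cubic bound.} Take $B=S$, $m=N_S(\eps)$ and $W_0=\spn\{h\}$. For $q\in I$ let $\iota_q=1/g_{q,0}$ where $|g_{q,0}|\ge\rho$, and $\iota_q=0$ elsewhere. We claim that
\begin{equation}\label{eq:first}
|g_{q,x+y}-\iota_q\,v_{q,x}v_{q,y}|\le3\rho\qquad(x,y\in S).
\end{equation}
Where $\iota_q=0$, the left side equals $|g_{q,0}|<\rho$. Elsewhere $g_{q,x+y}=\iota_qg_{q,x}g_{q,y}$, so the difference is $r_{q,x}e_y+e_xr_{q,y}-\iota_qr_{q,x}r_{q,y}$. Each of these terms has modulus at most $\rho$ by \eqref{eq:rho}. This proves the claim.

Let $W=V^+\cdot V^++\sum_{q\in I}\iota_q\,Y\cdot V^+\cdot V^+$. By \eqref{eq:path}, $r_{p,x}\,g_{q,x}=\int_0^Ju_t\,g_{q,x+y_t}\dd t$. By \eqref{eq:rho} and \eqref{eq:first}, this function is pointwise within $3\rho^2$ of an element of $W$. Every $z\in2S$ has the form $2x$ with $x\in S$, and
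\[
g_{p+q,2x}=g_{p,x}\,g_{q,x}=v_{p,x}v_{q,x}+r_{p,x}\,g_{q,x}+r_{q,x}\,g_{p,x}-r_{p,x}r_{q,x}.
\]
Hence $g_{p+q,z}$ is pointwise within $7\rho^2=28J^2\tau Dh$ of an element of $W$. Since $\|h\|_{\nu'/h}=1$ whenever $\int h\dd\nu'=1$, the measure $\nu$ is compressible with $M=C|I|Dd^2m^2$ and $\sigma=28J^2\tau D$. Lemma~\ref{lem:thin} and \eqref{eq:tau} give
\[
F_S(\eps)\le C\big(|I|Dd^3m^2+|I|^2+dLJ^4D^2m\big)\le C|I|^2d^{13}L^7m^3 .
\]
This proves \eqref{eq:cub} and completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
The \textbf{proof of Theorem~\ref{thm:lower}} reduces approximation on a shrinking ball to the classical parameter count for cubature formulas. Let $\mathcal E$ be the set of $p\in\N^d$ such that $|p|$ is even and $|p|\le2t$. The number of monomials of degree $j$ does not decrease with $j$, so $|\mathcal E|\ge\frac12\binom{d+2t}{d}$. Let $n$ be the largest integer with $n(d+1)<|\mathcal E|$. It suffices to arrange that $F_S(\eps)>n$.

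Call $(\int\om^p\dd\eta)_{p\in\mathcal E}$ the moment vector of $\eta$. For $\eta=\sum_{j=1}^na_j\delta_{\om_j}$, its entries are $|\mathcal E|$ polynomials in fewer than $|\mathcal E|$ variables, and so they are algebraically dependent. Thus some non-zero polynomial $\Psi$ vanishes at the moment vector of every signed measure with at most $n$ atoms.

The moment vectors of non-negative symmetric measures on the unit ball form a convex cone. This cone spans $\R^{\mathcal E}$, because monomials are linearly independent, and so it has non-empty interior. We can therefore choose such a measure $\Lambda$ at whose moment vector $\Psi$ does not vanish. Let $k$ be its kernel, let $S$ be the ball of radius $\delta$, and let $\eps=\Lambda(\R^d)(2\delta)^{2t+2}$.

By Taylor's formula, for $x\in2S$ the squared $L^2(\Lambda)$ distance of $e_x$ from the polynomials of degree at most $t$ is at most $\eps$. Take as features the coordinates of the projection of $e_x$ on this space in an orthonormal basis. The error is then the inner product of two residuals, which gives $N_{2S}(\eps)\le\binom{d+t}{d}$.

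Suppose that along a sequence $\delta\to0$ there are signed measures $\nu_\delta$ with at most $n$ atoms and
\[
\Big|\int\cos(\om^Tz)\dd(\nu_\delta-\Lambda)(\om)\Big|\le\eps\qquad(\|z\|_2\le2\delta).
\]
Put $a=\delta/t$, and let $\Phi_\delta:\R^d\to\R^d$ apply $u\mapsto\sin(au)/a$ to each coordinate. For $p\in\mathcal E$, the function $\Phi_\delta(\om)^p$ is a linear combination of exponentials $e_z$ with $\|z\|_2\le|p|a\le2\delta$. The moduli of the coefficients sum to at most $a^{-|p|}$. The function is even, so the exponentials can be replaced by cosines. Hence
\[
\Big|\int\Phi_\delta(\om)^p\dd(\nu_\delta-\Lambda)(\om)\Big|\le a^{-|p|}\eps\longrightarrow0 .
\]
Also $\int\Phi_\delta(\om)^p\dd\Lambda\to\int\om^p\dd\Lambda$. So the images of $\nu_\delta$ under $\Phi_\delta$ have at most $n$ atoms, and their moment vectors converge to that of $\Lambda$. By continuity $\Psi$ vanishes there, a contradiction. Thus $F_S(\eps)>n$ for all sufficiently small $\delta$, even with signed weights. \qed

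\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{UNIFORM ERROR AND LEARNING WITH DERIVATIVES}\label{sec:tasks}
Let the losses $\mathcal L_i:\R^I\to\R$ be convex and $1$-Lipschitz for the maximum norm. Their conjugates $\mathcal L_i^*$ are infinite outside the $\ell^1$ unit ball. By Fenchel duality and the derivative-reproducing property \cite{zhou}, the optimal value of \eqref{eq:task} is
\[
\max_{\|c_1\|_1,\dots,\|c_\ell\|_1\le1}\Big[-\frac1\ell\sum_i\mathcal L_i^*(c_i)-\frac1{4\lambda\ell^2}\sum_{i,j}\sum_{p,q\in I}c_{i,p}\,c_{j,q}\,\partial^{p,q}k(x_i,x_j)\Big].
\]
Changing each kernel derivative by at most $\eps$ changes this value by at most $\eps/(4\lambda)$.

Conversely, take $\ell=2$, points $x,y\in S$, and the losses $\mathcal L_1(u)=u_p$, $\mathcal L_2(u)=\pm u_q$. The two optimal values are
\[
-\frac1{16\lambda}\big[\partial^{p,p}k(x,x)+\partial^{q,q}k(y,y)\pm2\,\partial^{p,q}k(x,y)\big].
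\]
When $k$ is replaced by $\hat k$, at least one of them changes by $|\partial^{p,q}(k-\hat k)(x,y)|/(8\lambda)$ or more. Taking the supremum over $p,q,x,y$ gives the lower bound $\eps/(8\lambda)$.

\section{MAT\'ERN KERNELS}\label{sec:matern}
In this section constants may depend on $d,\alpha,I$ and $S$. The RKHS is the Sobolev space of order $\alpha+d/2$. Fix a smooth cutoff $\zeta$ that equals $1$ near $S$ and is supported inside a cube. For $f$ in the unit ball of the RKHS, let $c_j$, $j\in\mathbb Z^d$, be the Fourier coefficients of $\zeta f$ on that cube. Then $\sum_j(1+\|j\|_2)^{2\alpha+d}|c_j|^2=O(1)$.

Let $R\ge1$ be an integer, and impose the $m=(2R+1)^d$ linear conditions $c_j=0$ for $\|j\|_\infty\le R$. By the Cauchy--Schwarz inequality, $|\partial^pf(x)|=O(R^{s-\alpha})$ for $p\in I$ and $x\in S$. By duality, the representers of the functionals $f\mapsto\partial^pf(x)$ lie within $O(R^{s-\alpha})$ of a subspace of dimension at most $m$. The matrices $G$ of Step~1 are weighted Gram matrices of these representers, so
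\[
T_m(S)=O\big(m^{-2(\alpha-s)/d}\big).
\]
In \eqref{eq:L} we can take $\Omega=O(\eps^{-1/(2\alpha-2s)})$, so that $L=O(\ln(1/\eps))$ as $\eps\to0$. Choosing $m$ of order $\eps^{-2d/(d+4(\alpha-s))}$ in \eqref{eq:general} gives the bound stated in Section~\ref{sec:main}.

\end{document}
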